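\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf 1}
\newcommand{\iu}{\mathrm i}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Shifting all the roots: Quasi-Birth-and-Death processes in strongly polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the matrix $G$ of any Quasi-Birth-and-Death (QBD) process with $n$ phases can be approximated, in exact arithmetic and with absolute error $2^{-d}$, at a cost which depends only on $n$ and $d$. No assumption is made on drift, spectral gap, irreducibility or period. The main tool is a shift technique which moves all the roots of the associated matrix polynomial and preserves both canonical factorizations. Cyclic reduction combined with this technique never breaks down and needs $\log_2d+O(n)$ steps, with parameters given by $O(n)$ scalar radicals. The same approximation can be obtained with these radicals and $O(n^3+n^2\log d)$ operations. A variant which uses no radicals is strongly polynomial in $n$ and $d$.
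\end{abstract}

\noindent{\bf Keywords:} Quasi-Birth-and-Death processes, Shift technique, Cyclic reduction, Canonical factorizations, Strongly polynomial algorithms

\noindent{\bf AMS Subject Classification:} 15A24, 47A68, 60J22, 65Y20.

\section{Introduction}
The analysis of a QBD process rests on the minimal nonnegative solution $G$ of
\begin{equation}\label{eq:qme}
A_{-1}+(A_0-I)X+A_1X^2=0,
\end{equation}
where the $n\times n$ blocks $A_i$ are nonnegative and $A=A_{-1}+A_0+A_1$ is stochastic or substochastic \cite{blm:book,lr99}. The entries of $G$ are first passage probabilities. In computer science they appear as the termination probabilities of probabilistic one-counter automata \cite{ewy}.

The standard solvers are logarithmic reduction \cite{lr93} and cyclic reduction \cite{blm:book}. Their speed is determined by the roots $\xi_1,\ldots,\xi_{2n}$ of $\det(A_{-1}+z(A_0-I)+z^2A_1)$, ordered by increasing modulus: the error after $k$ steps decays like $|\xi_n/\xi_{n+1}|^{2^k}$. The number of steps cannot be bounded in terms of $n$. For instance, if
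\[
A_{-1}=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad A_0=0,\qquad
A_1=\begin{bmatrix}1-\alpha&\alpha\\0&0\end{bmatrix},\qquad 0<\alpha<1,
\]
then $G_{12}=1$, whereas $k$ steps of cyclic reduction return at most $2^k\alpha$. Small residuals give no guarantee either, since $X=A_{-1}$ has residual $\alpha$ and error 1.

The shift technique was designed to remove the slowdown caused by roots near the unit circle. It was proposed by He, Meini and Rhee \cite{hmr}, and Guo \cite{guo} observed that it gives quadratic convergence also for null recurrent processes. Bini, Latouche and Meini \cite{blm} studied the right, left and double shifts, which send $\xi_n$ to zero, $\xi_{n+1}$ to infinity, or both. They related the canonical factorizations and the solutions of the shifted problem to the original ones. After a double shift, however, the convergence ratio is $|\xi_{n-1}/\xi_{n+2}|$, which can still be arbitrarily close to 1 if the process is nearly decomposable or nearly periodic. For Riccati equations, Iannazzo and Poloni \cite{ip} shift a whole cluster of eigenvalues, after computing its invariant subspace.

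Worst-case bounds have been obtained through Newton's method. Etessami, Wojtczak and Yannakakis \cite{ewy} approximate $G$ within $2^{-d}$ with a number of arithmetic operations polynomial in $d$ and in the bit length of the blocks. Stewart, Etessami and Yannakakis \cite{sey} do so in polynomial time in the Turing model. Both operation counts grow with the bit length of the transition probabilities.

In this paper we show that the dependence on the data can be removed altogether. We move all the roots at once by an automorphism of the unit disc, and we combine several such shifts by means of reduction steps. For every QBD we compute a matrix $X$ with $\|X-G\|_\infty\le2^{-d}$ in each of the following ways:
\begin{enumerate}
\item with $\log_2d+O(n)$ reduction steps, none of which can break down, and $O(n)$ scalar radicals (Theorem \ref{thm:cr});
\item with $O(n^3+n^2\log d)$ operations and the same radicals (Theorem \ref{thm:cubic}), so that $2^n$ correct bits have the same order of cost as Gaussian elimination;
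\item with no radicals, with a number of operations polynomial in $n$ and $d$ and, for rational data, with intermediate numbers of polynomial size (Theorem \ref{thm:sp}).
\end{enumerate}
To our knowledge the last one is the first strongly polynomial algorithm for this problem. All three results concern exact arithmetic and absolute error. We do not analyze floating point stability.

The reason why a bounded number of shifts suffices is that an inequality of Dmitriev and Dynkin \cite{dd} applies to all the powers of $G$. It forces the roots to approach the unit circle only at roots of unity of low order, and only nontangentially. After a change of variable, it is then enough to know the moduli of the roots up to a constant factor.

Several of our tools come from other contexts. M\"obius transformations are a common preprocessing for quadratic matrix equations \cite{bmp}. Joining layers with different parameters, so that the error is a Blaschke product, is the principle of continued fraction absorbing boundary conditions \cite{dgk,gt}. Spending one parameter on each eigenvalue recalls the finite termination of the scaled sign iteration for real spectra \cite[Chapter 5]{higham}. Estimating moduli of roots by the Newton polygon is classical, see \cite{gs}.

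Section \ref{sec:prel} collects the preliminary material. Section \ref{sec:shift} introduces the shift, proves the existence of the canonical factorizations and selects the parameters. The three algorithms are given in Section \ref{sec:alg}. A probabilistic estimate is deferred to the Appendix.

\section{Preliminaries}\label{sec:prel}
We write $\|\cdot\|$ for the infinity norm, $\one$ for the vector of ones and $\mathbb D$ for the open unit disc. An \emph{operation} is an addition, subtraction, multiplication, division or comparison of real numbers. A \emph{radical} is the evaluation of $c^{1/r}$ for $c>0$ and an integer $1\le r\le 2n$.

\subsection{QBDs and discounting}
The only hypotheses on the process are $A_i\ge0$ and $A\one\le\one$. By bordering the blocks with zeros we may suppose that $n\ge3$, and we discard the trivial case $A=0$. Let $p$ be the smallest positive entry of the three blocks, and let $d\ge1$ be an integer. Set
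\[
s=1-\Big(\frac{2^{-d}p^n}{17n}\Big)^{17},\qquad B_{\pm1}=sA_{\pm1},\qquad B_0=sA_0-I .
\]
Let $S$ and $\wh S$ be the minimal nonnegative solutions of
\begin{equation}\label{eq:S}
B_{-1}+B_0S+B_1S^2=0,\qquad B_{-1}\wh S^2+B_0\wh S+B_1=0 .
\end{equation}
Let the QBD start from level 1 and phase $i$, let $J_t$ be its phase at time $t$, and let $\tau$ be the first passage time to level 0. It is well known \cite{lr99} that
\[
G_{ij}=\PP[\tau<\infty,\ J_\tau=j],\qquad S_{ij}=\EE[s^\tau;\ \tau<\infty,\ J_\tau=j].
\]
The matrix $\wh S$ has the same meaning for upward passages. In particular $\|S\|\le s<1$ and $\|\wh S\|\le s<1$.

\begin{theorem}\label{thm:disc}
We have $\|G-S\|\le2^{-d-1}$.
\end{theorem}

The proof is in the Appendix. It remains to approximate $S$ within $2^{-d-1}$. The distance of $s$ from 1 will play no role in the operation counts.

\subsection{Functions of a contraction}
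The next result turns information on eigenvalues into bounds on norms, however nonnormal the matrix may be. Much sharper forms of part 1 are known \cite{nik} and have been applied to Markov chains in \cite{srw}. Throughout the paper we put
\[
\gamma=2^{5n^2},\qquad M=15n^2+d,\qquad \eta=2^{-M},
\]
and $N$ is the least power of 2 such that $N\ge9n^2M$.

\begin{theorem}\label{thm:fun}
Let $X$ be an $n\times n$ matrix with $\|X\|<1$ and eigenvalues $\lambda_1,\ldots,\lambda_n$.
\begin{enumerate}
\item If $h$ is bounded and analytic on $\mathbb D$, then $\|h(X)\|\le6^n\sup_{\mathbb D}|h|$.
\item Let $g_1,\ldots,g_n$ be analytic and bounded by 1 on $\mathbb D$, with $|g_i(\lambda_i)|\le e^{-1/(4n)}$. Then $I=T_1+\cdots+T_n$ for complex matrices $T_i$ such that
\[
\|T_i\|\le\gamma,\qquad \|g_i(X)^{N'}T_i\|\le\gamma\eta\quad\text{for all }N'\ge N .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
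The moduli of the Taylor coefficients of $b_k(z)=(z-\lambda_k)/(1-\bar\lambda_kz)$ sum to $1+2|\lambda_k|$, so $\|b_k(X)\|\le3$. Put $h_0=h$ and $h_k=(h_{k-1}-h_{k-1}(\lambda_k))/b_k$. The maximum principle gives $\sup|h_k|\le2^k\sup|h|$, and
\[
h=\sum_{k=0}^{n-1}h_k(\lambda_{k+1})\,b_1\cdots b_k+h_n\,b_1\cdots b_n .
\]
The last term vanishes at $X$ by the Cayley--Hamilton theorem. Since $\sum_{k<n}6^k\le6^n$, part 1 follows.

For part 2 let $u_i=g_i^{3n}$, so that $|u_i(\lambda_i)|\le1/2$, and define
\[
r_i=\prod_{k:\,|u_i(\lambda_k)|>3/4}\frac{u_i-u_i(\lambda_k)}{u_i(\lambda_i)-u_i(\lambda_k)},\qquad
t_i=r_i\prod_{l<i}(1-r_l),\qquad T_i=t_i(X).
\]
On $\mathbb D$ we have $|r_i|\le8^n$ and $|t_i|\le9^{n^2}$. Since $r_i(\lambda_i)=1$, the function $1-\sum_it_i=\prod_i(1-r_i)$ is divisible by the characteristic polynomial of $X$. Hence $\sum_iT_i=I$.

Let $\pi_i$ be the product of the functions $u_i^{3M}-u_i(\lambda_k)^{3M}$ over the $\nu\le n$ indices $k$ with $|u_i(\lambda_k)|\le3/4$. Then $t_i\pi_i$ is also divisible by the characteristic polynomial. Moreover $|u_i^{3M\nu}-\pi_i|\le2^n(3/4)^{3M}\le2^n\eta$. Therefore $g_i(X)^{N'}T_i$ is the value at $X$ of the function
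\[
g_i^{N'-9nM\nu}\,t_i\,(u_i^{3M\nu}-\pi_i),
\]
which is bounded by $2^n9^{n^2}\eta$. Both estimates now follow from part 1, because $12^n9^{n^2}\le\gamma$.
\end{proof}

\subsection{Linearization}
Let $w(z)=(1-z)/(1+z)$. This map is an involution and sends $\mathbb D$ onto the open right half-plane. Define
\[
\mathcal L=\begin{bmatrix}0&I\\-B_{-1}&-B_0\end{bmatrix},\qquad
\mathcal M=\begin{bmatrix}I&0\\0&B_1\end{bmatrix},\qquad
V=\begin{bmatrix}I&\wh S\\S&I\end{bmatrix}.
\]
The matrix $V$ is nonsingular since $\|S\wh S\|<1$. So is $\mathcal M+\mathcal L$, whose Schur complement is $I+s(A_{-1}-A_0+A_1)$. Equations \eqref{eq:S} say that $\mathcal LV\diag(I,\wh S)=\mathcal MV\diag(S,I)$. Hence $H=(\mathcal M+\mathcal L)^{-1}(\mathcal M-\mathcal L)$ satisfies $HV=V\diag(w(S),-w(\wh S))$.

Since $H$ has no eigenvalue on the imaginary axis, for $m\ge1$ we may define
\[
H_m=\big((I+H)^m+(I-H)^m\big)^{-1}\big((I+H)^m-(I-H)^m\big),
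\]
and we obtain
\begin{equation}\label{eq:Hm}
H_mV=V\diag\big(w(S^m),-w(\wh S^m)\big).
\end{equation}
We denote the characteristic polynomial of $H_m$ by $\psi_m$. Note that $H_1=H$.

The Frobenius form of a matrix of order $2n$ and a similarity transformation leading to it can be computed deterministically in $O(n^3)$ operations \cite{sto}. Once a polynomial of degree less than $2n$ is reduced modulo the polynomial of a companion block, its value at that block is obtained column by column at linear cost per column. Consequently, characteristic polynomials, and the value at $H$ of any polynomial of degree less than $2n$, cost $O(n^3)$ operations.

\section{Shifting all the roots}\label{sec:shift}

\subsection{Shift and reduction}
For $\sigma>0$ put $a=w(\sigma)\in(-1,1)$ and
\[
\beta_\sigma(z)=\frac{z-a}{1-az}=\frac{\sigma-w(z)}{\sigma+w(z)} .
\]
We call a function \emph{admissible} if it is built from $f(z)=z$ by finitely many operations $f\mapsto\beta_\sigma\circ f$ and $(f,g)\mapsto fg$. Such a function maps $\mathbb D$ into itself. Following its construction, we attach to it a $2n\times2n$ matrix
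\[
Z_f=\begin{bmatrix}P_f&U_f\\L_f&Q_f\end{bmatrix},\qquad\text{starting from}\qquad
Z_z=\begin{bmatrix}\frac12B_0&B_1\\B_{-1}&\frac12B_0\end{bmatrix}.
\]
The \emph{shift} with parameter $\sigma$ is the congruence
\begin{equation}\label{eq:shift}
Z_{\beta_\sigma\circ f}=\frac1{1-a^2}\,C\,Z_f\,C,\qquad C=\begin{bmatrix}I&aI\\aI&I\end{bmatrix},
\end{equation}
which costs $O(n^2)$ operations. A \emph{reduction step} produces $Z_{fg}$ as the Schur complement of the central block $J=Q_f+P_g$ in
\begin{equation}\label{eq:three}
\begin{bmatrix}P_f&U_f&0\\L_f&Q_f+P_g&U_g\\0&L_g&Q_g\end{bmatrix},
\end{equation}
that is,
\[
Z_{fg}=\begin{bmatrix}P_f-U_fJ^{-1}L_f&-U_fJ^{-1}U_g\\-L_gJ^{-1}L_f&Q_g-L_gJ^{-1}U_g\end{bmatrix}.
\]
For $g=f$ this is exactly one step of cyclic reduction applied to
\[
\varphi_f(z)=z^{-1}L_f+(P_f+Q_f)+zU_f .
\]

\subsection{Canonical factorizations}
A factorization $\varphi(z)=\varphi_+(z)\varphi_-(z^{-1})$ is \emph{canonical} if the matrix polynomials $\varphi_\pm(z)$ are invertible for $|z|\le1$. Like the classical shifts, \eqref{eq:shift} does not preserve the signs of the entries, so M-matrix arguments do not apply. A definiteness property takes their place. Put $Y=\frac12B_0+B_1S$ and $\wh Y=\frac12B_0+B_{-1}\wh S$.

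\begin{theorem}\label{thm:cf}
In any sequence of shifts and reduction steps, all the matrices $J$ are nonsingular. If $f$ is admissible, $F=f(S)$ and $\wh F=f(\wh S)$, then
\begin{equation}\label{eq:inv}
Z_f\begin{bmatrix}I&\wh F\\F&I\end{bmatrix}=\begin{bmatrix}Y&-\wh Y\wh F\\-YF&\wh Y\end{bmatrix}.
\end{equation}
Moreover, $\varphi_f(z)$ and $\varphi_f(z^{-1})$ have canonical factorizations whose right factors are $I-z^{-1}F$ and $I-z^{-1}\wh F$, respectively.
\end{theorem}

\begin{proof}
Call a real matrix \emph{accretive} if its symmetric part is positive definite. Let $D$ be the positive diagonal matrix with $D\one=(I-sA^T)^{-1}\one$. We claim that, for a suitable fixed diagonal matrix $\Delta$, all the matrices
\[
\mathcal N_f=-\diag(D,D)\big(Z_f+\diag(\Delta,-\Delta)\big)
\]
are accretive.

The symmetric part of $-\diag(D,D)Z_z$ has nonpositive off-diagonal entries. Let $r_1,r_2\in\mathbb R^n$ be the vectors of row sums of its two block rows. Then
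\[
r_1+r_2=\tfrac12\big(D(I-sA)\one+\one\big)>0 .
\]
Choose $\Delta$ with $D\Delta\one=(r_1-r_2)/2$. Both block rows of the symmetric part of $\mathcal N_z$ then have row sums $(r_1+r_2)/2$. This symmetric part is strictly diagonally dominant with positive diagonal, so $\mathcal N_z$ is accretive.

Since $C\diag(\Delta,-\Delta)C=(1-a^2)\diag(\Delta,-\Delta)$, a shift replaces $\mathcal N_f$ with $C\mathcal N_fC/(1-a^2)$, which is accretive. For a reduction step, overlap $\mathcal N_f$ and $\mathcal N_g$ as in \eqref{eq:three}. The resulting matrix is accretive, because its quadratic form is the sum of those of $\mathcal N_f$ and $\mathcal N_g$. Its central block is $-DJ$, so $J$ is nonsingular. Its Schur complement is $\mathcal N_{fg}$, and Schur complements of accretive matrices are accretive. This proves the claim and the first assertion.

For $f(z)=z$, identity \eqref{eq:inv} follows from \eqref{eq:S}. Suppose that it holds for $f$, and write $\beta=\beta_\sigma$ and $\Lambda=\diag(I-aF,I-a\wh F)^{-1}$. Then it holds for $\beta\circ f$, because
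\[
C\begin{bmatrix}I&\beta(\wh F)\\\beta(F)&I\end{bmatrix}=(1-a^2)\begin{bmatrix}I&\wh F\\F&I\end{bmatrix}\Lambda
\]
and
\[
C\begin{bmatrix}Y&-\wh Y\wh F\\-YF&\wh Y\end{bmatrix}\Lambda=\begin{bmatrix}Y&-\wh Y\beta(\wh F)\\-Y\beta(F)&\wh Y\end{bmatrix}.
\]
If it holds for $f$ and $g$, then the matrix \eqref{eq:three} maps
\[
\begin{bmatrix}I&(fg)(\wh S)\\f(S)&g(\wh S)\\(fg)(S)&I\end{bmatrix}\quad\text{to}\quad
\begin{bmatrix}Y&-\wh Y\,(fg)(\wh S)\\0&0\\-Y\,(fg)(S)&\wh Y\end{bmatrix}.
\]
Eliminating the central block gives \eqref{eq:inv} for $fg$.

Finally, \eqref{eq:inv} implies $L_f+(P_f+Q_f)F+U_fF^2=0$ and $L_f\wh F^2+(P_f+Q_f)\wh F+U_f=0$. Therefore
\[
\begin{split}
\varphi_f(z)&=(P_f+Q_f+U_fF+zU_f)(I-z^{-1}F),\\
\varphi_f(z^{-1})&=(P_f+Q_f+L_f\wh F+zL_f)(I-z^{-1}\wh F).
\end{split}
\]
For $|z|=1$ the matrix $-D\varphi_f(z)=[\,I\ \ \bar zI\,]\,\mathcal N_f\,[\,I\ \ \bar zI\,]^*$ has positive definite Hermitian part, so it is invertible. The eigenvalues of $F$ and $\wh F$ lie in $\mathbb D$. Thus the winding numbers of $\det\varphi_f(z)$ and $\det\varphi_f(z^{-1})$ on the unit circle count the roots of the two left factors in $\mathbb D$. These numbers are opposite, so both are zero.
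\end{proof}

The matrix $\frac12B_0+P_f$ is nonsingular, since it is the block $J$ for the pair $(z,f)$. We approximate $S$ by
\[
X_f=-\big(\tfrac12B_0+P_f\big)^{-1}B_{-1}.
\]
The error has an expression which involves no condition number.

\begin{theorem}\label{thm:err}
Let $f$ be admissible and let $E=f(\wh S)f(S)$. If $\|E\|<1$, then
\[
X_f=(I-E)(I-S\wh SE)^{-1}S,\qquad \|S-X_f\|\le\frac{2\|E\|}{1-\|E\|}.
\]
\end{theorem}

\begin{proof}
Eliminating $U_f$ from the first block row of \eqref{eq:inv} gives $P_f(I-E)=Y+\wh YE$. Let $K=B_0+B_1S$, so that $B_{-1}=-KS$. Then
\[
\big(\tfrac12B_0+P_f\big)(I-E)=K+B_{-1}\wh SE=K(I-S\wh SE),
\]
which yields the formula for $X_f$. It follows that $S-X_f=(I-S\wh S)E(I-S\wh SE)^{-1}S$, whence the bound.
\end{proof}

\subsection{Choice of the shifts}
We need an admissible function which has a short construction and is small at the eigenvalues of $S$ and $\wh S$. By the theorem of Dmitriev and Dynkin \cite{dd}, see also \cite{ks}, every eigenvalue $\lambda$ of a nonnegative matrix of order $n\ge3$ and spectral radius at most 1 satisfies
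\begin{equation}\label{eq:dd}
\re\lambda+|\im\lambda|\tan(\pi/n)\le1 .
\end{equation}

\begin{theorem}\label{thm:sector}
For every eigenvalue $\lambda$ of $S$ or $\wh S$ there is an integer $1\le q(\lambda)\le2n$ such that $|\im w(\lambda^m)|\le n\re w(\lambda^m)$ for all positive multiples $m$ of $q(\lambda)$.
\end{theorem}

\begin{proof}
The case $\lambda=0$ is trivial. Otherwise, by Dirichlet's approximation theorem, there is $q\le2n$ such that $\lambda^q=e^{-t+\iu\theta}$ with $t>0$ and $|\theta|\le\pi/n$. Inequality \eqref{eq:dd}, applied to $S^q$ or $\wh S^q$, reads $e^{-t}\cos(\pi/n-|\theta|)\le\cos(\pi/n)$. Hence
\[
t\ge\int_{\pi/n-|\theta|}^{\pi/n}\tan x\,dx\ge|\theta|\Big(\frac\pi n-\frac{|\theta|}2\Big)\ge\frac{|\theta|}n .
\]
If $q$ divides $m$, we may therefore write $\lambda^m=e^{-x+\iu y}$ with $x>0$ and $|y|\le nx$. The conclusion follows from
\[
w(e^{-x+\iu y})=\frac{\sinh x-\iu\sin y}{\cosh x+\cos y},\qquad |\sin y|\le nx\le n\sinh x . \qedhere
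\]
\end{proof}

Write $\psi_m(x)=\sum_kc_kx^k$. Let $\Sigma_m$ be the set of its \emph{tropical roots}, that is, of the numbers $\sigma>0$ at which $\max_k|c_k|\sigma^k$ is attained at least twice. There are at most $2n$ of them. They have the form $|c_j/c_k|^{1/(k-j)}$, where $j<k$ are consecutive vertices of the upper convex hull of the points $(k,\log|c_k|)$ with $c_k\ne0$. The hull is found with $O(n)$ comparisons of products of powers of the $|c_k|$, hence with $O(n\log n)$ operations.

\begin{theorem}\label{thm:cover}
Let $\lambda$ be an eigenvalue of $S$ or $\wh S$ and let $m$ be a positive multiple of $q(\lambda)$. There is $\sigma_0\in\Sigma_m$ such that $|\beta_\sigma(\lambda^m)|\le e^{-1/(4n)}$ for all $\sigma\in[\sigma_0,\frac43\sigma_0]$.
\end{theorem}

\begin{proof}
Let $\omega=w(\lambda^m)\ne0$. By \eqref{eq:Hm}, one of $\pm\omega$ is a root of $\psi_m$. Suppose that the interval $[|\omega|/3,3|\omega|]$ contains no tropical root. Then a single index $k$ attains the maximum on the whole interval, and evaluation at the endpoints gives $|c_j\omega^j|\le3^{-|j-k|}|c_k\omega^k|$ for all $j$. Thus $\sum_{j\ne k}|c_j\omega^j|<|c_k\omega^k|$, a contradiction.

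Choose $\sigma_0\in\Sigma_m$ in that interval. Then $1/4\le\sigma/|\omega|\le4$, and Theorem \ref{thm:sector} gives
\[
1-|\beta_\sigma(\lambda^m)|^2=\frac{4\sigma\re\omega}{|\sigma+\omega|^2}
\ge\frac{4\sigma|\omega|}{(\sigma+|\omega|)^2\sqrt{1+n^2}}\ge\frac{16}{25\sqrt{1+n^2}}\ge\frac1{2n}. \qedhere
\]
\end{proof}

\section{Solution of the matrix equation}\label{sec:alg}

\subsection{Shifted cyclic reduction}
In this subsection and in the next one we take
\begin{equation}\label{eq:f}
m=\lcm(1,2,\ldots,2n),\qquad g(z)=\prod_{\sigma\in\Sigma_m}\beta_\sigma(z^m),\qquad f=g^N .
\end{equation}
The algorithm is the following.
\begin{enumerate}
\item Compute $s$, $H_m$, $\psi_m$ and $\Sigma_m$.
\item Compute $Z_{z^m}$ from $Z_z$ by binary powering, with one reduction step for each product.
\item Shift $Z_{z^m}$ by each $\sigma\in\Sigma_m$, and combine the results into $Z_g$ by reduction steps.
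\item Apply $\log_2N$ steps of cyclic reduction to $Z_g$, and return $X_f$.
\end{enumerate}

\begin{theorem}\label{thm:cr}
For every QBD with $n\ge3$ phases, the algorithm does not break down and $\|G-X_f\|\le2^{-d}$. It performs at most $15n+\log_2d$ reduction steps, at most $2n$ radicals and $O(n^3+\log d)$ further operations.
\end{theorem}

\begin{proof}
Breakdown is excluded by Theorem \ref{thm:cf}. Every $q(\lambda)$ divides $m$, and every factor of $g$ is bounded by 1 on $\mathbb D$. By Theorem \ref{thm:cover}, we have $|g(\lambda)|\le e^{-1/(4n)}$ at all the eigenvalues of $S$ and $\wh S$. Theorem \ref{thm:fun} with $g_1=\cdots=g_n=g$ shows that both $\|f(S)\|$ and $\|f(\wh S)\|$ are at most $n\gamma\eta\le2^{-d-3}$. Hence $\|E\|\le2^{-d-3}$, and Theorem \ref{thm:err} gives $\|S-X_f\|\le2^{-d-1}$. The error bound follows from Theorem \ref{thm:disc}.

Since $m<3^{2n}$ \cite{hanson}, stage 2 takes at most $2\log_2m\le7n$ reduction steps. Stage 3 takes fewer than $2n$. As $N\le288n^4d$, stage 4 takes at most $6n+\log_2d$.

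The number $s$ costs $O(n^2+\log d)$ operations. To form $H_m$, we compute $(1\pm x)^m$ modulo $\psi_1$ with $O(n)$ modular products of cost $O(n^2)$ each, and evaluate the remainders at $H$. This computation, that of $\psi_m$, the shifts and the final linear system cost $O(n^3)$ operations altogether.
\end{proof}

\subsection{An algorithm of cubic cost}
The reduction steps can be replaced with operations on scalar polynomials.

\begin{theorem}\label{thm:cubic}
The matrix $X_f$ of Theorem \ref{thm:cr} can be computed with $O(n^3+n^2\log d)$ operations and at most $2n$ radicals.
\end{theorem}

\begin{proof}
Perform stage 1 and consider the polynomial
\[
v(x)=\prod_{\sigma\in\Sigma_m}\big((1+x)^m-w(\sigma)(1-x)^m\big)^N .
\]
The remainders of $v(x)$ and $v(-x)$ modulo $\psi_1$ require $O(n+\log d)$ modular products. Hence $v(H)$ and $v(-H)$ are obtained within the stated cost. We show that the linear system
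\[
[\,I\ \ 0\,]\,v(H)\,\Theta=I,\qquad [\,0\ \ I\,]\,v(-H)\,\Theta=0
\]
has a unique $2n\times n$ solution $\Theta$, and that $X_f=[\,0\ \ I\,]\,v(H)\,\Theta$.

By \eqref{eq:f} we have $f(w(x))=v(-x)/v(x)$, and $v$ has no zeros in the open right half-plane. Thus $\Gamma=\diag(v(w(S)),v(w(\wh S)))$ is nonsingular, and \eqref{eq:Hm} gives
\[
v(H)V=V\diag(I,\wh F)\,\Gamma,\qquad v(-H)V=V\diag(F,I)\,\Gamma .
\]
Let $\Theta_1,\Theta_2$ be the two blocks of $\Gamma V^{-1}\Theta$. The system becomes
\[
\Theta_1+\wh S\wh F\Theta_2=I,\qquad SF\Theta_1+\Theta_2=0 .
\]
Its unique solution has $\Theta_1=(I-\wh SES)^{-1}$. Therefore
\[
[\,0\ \ I\,]\,v(H)\,\Theta=S\Theta_1+\wh F\Theta_2=(I-E)S(I-\wh SES)^{-1},
\]
which equals $X_f$ by Theorem \ref{thm:err}.
\end{proof}

\subsection{A strongly polynomial algorithm}
Two features keep the above algorithms from being strongly polynomial: they mix up to $2n$ radicals, and the degree $m$ is exponential in $n$. We remove both by treating each shift separately. Each shift captures a part of the column space of $[\,I\ \ S^T\,]^T$. We encode this part in a bounded matrix, which can be rounded before the parts are put together.

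\begin{theorem}\label{thm:sp}
For every QBD, a rational matrix $X$ with $\|G-X\|\le2^{-d}$ can be computed without radicals, with a number of operations bounded by a polynomial in $n$ and $d$. If the blocks are rational, all the intermediate numbers have bit length polynomial in $d$ and in the bit length of the input.
\end{theorem}

\begin{proof}
{\em Construction.} Let $1\le q\le2n$ and $\sigma_0\in\Sigma_q$. Among the numbers $(1+\frac i{6n})\sigma_0$, $i=0,\ldots,2n$, let $\sigma$ be the first one such that $\sigma I+H_q$ is nonsingular. For each of the at most $4n^2$ pairs $(q,\sigma)$ so obtained, define
\[
\Phi=\big((\sigma I-H_q)(\sigma I+H_q)^{-1}\big)^N,\qquad
\Pi=\Big(I+\eta^{-2}\sum_{k=1}^n(\Phi^k)^T\Phi^k\Big)^{-1}.
\]
The matrix $\Pi$ is symmetric, with eigenvalues in $(0,1]$. Let $\wt\Pi$ be a dyadic matrix whose entries are within $\eta$ of those of $\Pi$. Let $\Omega$ and $\wt\Omega$ be the sums of $\Pi$ and of $\wt\Pi$ over all the pairs, partitioned into $n\times n$ blocks. The output is
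\[
X=\wt\Omega_{21}\wt\Omega_{11}^{-1}.
\]

{\em Accuracy.} By \eqref{eq:Hm}, we have $\Phi V=V\diag(F,\wh F^{-1})$, where now $F=\beta_\sigma(S^q)^N$ and $\wh F=\beta_\sigma(\wh S^q)^N$. Let $\chi(t)=\det(I-t\wh F)$. Then $\chi(0)=1$, the moduli of the coefficients of $\chi$ sum to at most $2^n$, and $\chi(\wh F^{-1})=0$. The last property gives $[\,-S\ \ I\,]\chi(\Phi)=0$.

A column $y$ of $\Pi$ satisfies $y^T\Pi^{-1}y\le1$, so $\|\Phi^ky\|\le\eta$ for $k=1,\ldots,n$. Hence $\|\chi(\Phi)y-y\|\le2^n\eta$, and the entries of $[\,-S\ \ I\,]\Pi$ have modulus at most $2^{n+1}\eta$. After rounding and summing we get
\begin{equation}\label{eq:om}
\|\wt\Omega_{21}-S\wt\Omega_{11}\|\le2^{n+4}n^3\eta,\qquad \|\wt\Omega_{11}-\Omega_{11}\|\le4n^3\eta .
\end{equation}

Next we bound $\Omega_{11}$ from below. For each eigenvalue $\lambda_i$ of $S$, Theorem \ref{thm:cover} provides one of our pairs $(q,\sigma)$ such that $g_i(z)=\beta_\sigma(z^q)$ satisfies $|g_i(\lambda_i)|\le e^{-1/(4n)}$. Let $\Phi_i$ and $\Pi_i$ be the matrices of this pair, and let $T_1,\ldots,T_n$ be given by Theorem \ref{thm:fun} applied to $S$. For a real vector $u$ with $u^Tu=1$, put
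\[
x=\begin{bmatrix}u\\0\end{bmatrix},\qquad y_i=\begin{bmatrix}I\\S\end{bmatrix}\re(T_iu).
\]
Then $\|y_i\|\le\gamma$ and $\|\Phi_i^ky_i\|\le\gamma\eta$ for $k\ge1$, so that $y_i^T\Pi_i^{-1}y_i\le2n(n+1)\gamma^2\le4n^2\gamma^2$. By the Cauchy--Schwarz inequality,
\[
1=\sum_{i=1}^nx^Ty_i\le2n\gamma\sum_{i=1}^n(x^T\Pi_ix)^{1/2}\le2n^2\gamma\,(u^T\Omega_{11}u)^{1/2}.
\]
It follows that $\|\Omega_{11}^{-1}\|\le4n^5\gamma^2$. Since $\gamma^2\eta=2^{-5n^2-d}$, the second inequality in \eqref{eq:om} shows that $\wt\Omega_{11}$ is invertible and that $\|\wt\Omega_{11}^{-1}\|\le8n^5\gamma^2$. The first one then gives
\[
\|X-S\|\le2^{n+7}n^8\,2^{-5n^2-d}\le2^{-d-1}.
\]
By Theorem \ref{thm:disc}, $\|G-X\|\le2^{-d}$.

{\em Cost.} A parameter $\sigma$ is never evaluated. We store only $r\le2n$ and $c>0$ such that $\sigma^r=c$. For a real polynomial $\theta$, let $\mathrm{TaQ}(\theta)$ be the sum of the signs of $\theta$ at the real roots of $x^r-c$. These roots are $\sigma$ and possibly $-\sigma$, so
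\[
\operatorname{sign}\theta(\sigma)=\tfrac12\big(\mathrm{TaQ}(\theta)+\mathrm{TaQ}(x\theta)\big).
\]
Such Tarski queries are computed by subresultants, with a number of operations polynomial in the degrees and, for rational coefficients, with intermediate numbers of polynomial size \cite[Chapters 8 and 9]{bpr}. In particular, we can test whether $\det(\sigma I+H_q)=0$.

Now form the polynomials
\[
\delta(x)=\det(xI+H_q)^N,\qquad \Psi(x)=\big((xI-H_q)\adj(xI+H_q)\big)^N,
\]
\[
\Xi=\delta^{2n}I+\eta^{-2}\sum_{k=1}^n\delta^{2(n-k)}(\Psi^k)^T\Psi^k .
\]
Their degrees are at most $4n^2N$. The matrix $\Pi$ is the value at $\sigma$ of $\delta^{2n}\adj\Xi/\det\Xi$, and $\det\Xi(\sigma)>0$. Thus comparing an entry of $\Pi$ with a dyadic number amounts to one sign determination. The entries lie in $[-1,1]$, so $M+1$ bisection steps for each of them yield $\wt\Pi$.

The whole algorithm has a fixed number of stages. Each stage consists of polynomially many sign determinations, or of sums, products, powers, determinants and inverses of matrices and matrix polynomials. All the orders, degrees and exponents are bounded by a polynomial in $n$ and $d$. Determinants and inverses are computed by Gaussian elimination, which is strongly polynomial \cite{edmonds}, together with interpolation at integer points when the entries are polynomials. Hence every stage takes polynomially many operations and increases the bit length at most polynomially.
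\end{proof}

\subsection{Consequences}
Exchanging $A_{-1}$ with $A_1$ gives the same results for the matrix $\wh G$ of upward first passage probabilities. Continuous-time QBDs are covered by uniformization, and the spread of their rates does not affect the operation counts.

Suppose that $A$ is irreducible and stochastic, and let $D_\pi$ be the diagonal matrix of its stationary vector. Let $R$ be the minimal nonnegative solution of $X^2A_{-1}+X(A_0-I)+A_1=0$. Then $D_\pi^{-1}R^TD_\pi$ is the matrix $G$ of the QBD with blocks $D_\pi^{-1}A_{-i}^TD_\pi$. Hence the three theorems also apply to $R$, with the error measured in the norm $X\mapsto\|D_\pi^{-1}X^TD_\pi\|$.

Finally, if $G_{ij}>0$, there is a first passage path from $i$ to $j$ of length at most $14n^2+n$ \cite[Theorem 2.2]{cchpw}, so that $G_{ij}\ge p^{15n^2}$. Replacing $d$ with $d+\lceil15n^2\log_2(1/p)\rceil$ in Theorem \ref{thm:cr} gives all the positive entries of $G$ with \emph{relative} error $2^{-d}$ in $O(n+\log d+\log\log(4/p))$ reduction steps. We do not know whether the last term can be dropped.

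\section*{Appendix}
We prove Theorem \ref{thm:disc}. Related perturbation bounds for monotone polynomial systems are given in \cite{sey}, and the martingale below was used for one-counter automata in \cite{bkk}.

Let $b=\lceil16np^{-n}2^d\rceil$, so that $b\ge96$ and $1-s\le b^{-17}$. The row sums of the nonnegative matrix $G-S$ satisfy
\[
\EE[1-s^\tau;\ \tau<\infty]\le2b^{16}(1-s)+\PP[2b^{16}<\tau<\infty].
\]
It suffices to bound the last probability by $5/b$, because $7/b\le2^{-d-1}$.

Adding the missing mass to the diagonal of $A_0$ can only increase this probability, so we may assume that $A$ is stochastic. Every possible transition which changes the state still has probability at least $p$. We let the level $\ell_t$ range over $\mathbb Z$.

If a set of states can always be reached within $n$ transitions, its mean hitting time is at most $np^{-n}\le b/16$. In particular, with probability at least $1-1/b$ the phase enters a closed class of $A$ before time $b^2$. By the strong Markov property, it remains to show that
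\begin{equation}\label{eq:tail}
\PP[b^{16}<\tau<\infty]\le4/b
\end{equation}
when $1\le\ell_0\le b^2$ and $J_0$ belongs to a closed class. We restrict the phases to this class. The \emph{displacement} of a path is its total change of level.

\paragraph{Case 1: every closed path of phases has displacement zero.}
The level is then determined by the phase, so at most $n$ states are accessible. From each of them, level 0 is either inaccessible or accessible within $n$ transitions. Hence $\EE[\tau;\ \tau<\infty]\le np^{-n}$, and \eqref{eq:tail} follows from Markov's inequality.

\paragraph{Case 2: some closed path has nonzero displacement.}
Let $\zeta$ be the exit time of the level from $\{1,\ldots,b^3-1\}$. We first prove that $\EE\zeta\le b^8$.

Fix a phase $j$. For each phase $i$ choose a shortest path from $i$ to $j$, and let $\kappa(i)$ be its displacement, with $\kappa(j)=0$. By the hypothesis of this case, some transition from $i$ to $i'$ with level change $r$ satisfies $\kappa(i)\ne r+\kappa(i')$. Follow a shortest path from $j$ to $i$. Then return to $j$ either by the path chosen for $i$, or by that transition followed by the path chosen for $i'$. One of these two closed paths has nonzero displacement. It meets $j$ only at its ends, and it has probability at least $p^{2n}$.

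The levels at the successive visits to $j$ therefore form a random walk $(x_k)$ whose increments are nonzero with probability at least $p^{2n}$. Truncating the increments to $[-b^3,b^3]$ does not alter its exit time from $\{1,\ldots,b^3-1\}$. If the truncated increments have nonnegative mean, then $x_k^2-kp^{2n}$ is a submartingale up to the exit. Otherwise the same is true of $(b^3-x_k)^2-kp^{2n}$. The squares are at most $4b^6$, so the mean number of visits to $j$ before $\zeta$ is at most $4b^6p^{-2n}$. Summing over $j$ gives $\EE\zeta\le4nb^6p^{-2n}\le b^8$.

Let $c=(A_1-A_{-1})\one$, and let $\mu$ be the stationary mean of $c$ on the class. Let $h_i$ be the expected sum of $c_{J_t}-\mu$, starting from $i$, before a fixed phase is hit. Then $(I-A)h=c-\mu\one$ and $\|h\|\le b/8$. Therefore
\[
W_t=\ell_t+h_{J_t}-\mu t
\]
is a martingale whose increments have modulus at most $b$.

If $\mu\le b^{-6}$, optional stopping gives
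\[
b^3\,\PP[\ell_\zeta=b^3]=\EE\ell_\zeta\le b^2+b/4+b^{-6}\,\EE\zeta\le3b^2 .
\]
Hence $\PP[\tau>b^{16}]\le3/b+\PP[\zeta>b^{16}]\le4/b$.

If $\mu>b^{-6}$ and $t>b^{16}$, the event $\tau=t$ implies $W_t-W_0\le b/4-\mu t\le-tb^{-6}/2$. By Azuma's inequality its probability is at most $\exp(-t/(8b^{14}))$. The sum over $t>b^{16}$ is at most $8b^{14}e^{-b^2/8}\le1/b$. Thus \eqref{eq:tail} holds in all cases. \qed

\end{document}
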